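# How Often Can Network Effects Reverse? Exact Bounds for Federated Averaging on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive mechanisms for federated learning (FL) depend on how the model's error responds when more clients join. Li, Luo, Luo and Huang showed that this network effect changes sign at most once per client type, using an error formula that describes one round of averaging. We determine how far that law extends. For FedAvg on least squares with $T$ rounds, any number $E$ of local steps, and unrestricted dimension, the largest number of sign changes is exactly $2T-2$ for identical clients, $2T-1$ for clients with a common feature covariance, and $2T$ in general. The first two values are attained with i.i.d. non-Gaussian data and the third with Gaussian data. These examples use a large signal, and their error rises and falls by arbitrarily large factors. For deterministic designs with bounded features, signal and noise, the largest number of alternating swings of size $e^{-\ell}$ is $\Theta(\ell\ln(2T/\ell))$ whenever $320\ln(2TE)\le\ell\le T$. Finally, the all-or-none participation pattern behind socially efficient model trading can fail after two rounds, even for identical clients with i.i.d. data.

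## 1 Introduction

An FL platform must decide how many clients to recruit and what to pay them. Both decisions depend on the **network effect** of a client, which is the decrease in generalization error caused by its participation. Li *et al.* [1] analyzed this effect through the formula

$$
\epsilon=\frac{d\gamma^2}{K^2}\sum_{n=1}^K\frac1{D_n}+\frac{K-1}{K}\sigma^2. \tag{1}
$$

Here $K$ participants have data sizes $D_n$, the dimension is $d$, the label noise has variance $\gamma^2$, and $\sigma^2$ measures client heterogeneity. Their Theorem 2 places each client type in one of four regions. As more clients of that type join, the effect stays non-negative, stays negative, or reverses once in either direction. This classification underlies their Model Trading and Sharing (MTS) framework and its welfare-maximizing mechanism.

However, (1) is the error of a *single* averaging step, whereas FL normally runs for many rounds. The experiments in [1], for instance, use 500 or 600. If network effects can reverse repeatedly, a platform that has paid clients to cross one negative phase may face another, and the efficient coalition may lie between the two. This leads to the following question.

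**Key Question.** *How many times can the network effect of a client type reverse when the model is trained for $T$ rounds?*

We answer it exactly for FedAvg [2] on least squares, with any number of local steps and unrestricted dimension.

| Participants | Under formula (1) | Maximum with $T$ rounds | Attained with |
|---|---|---|---|
| All of one type | $0$ | $2T-2$ | i.i.d. data |
| Common feature covariance | at most $1$ | $2T-1$ | i.i.d. data, two data sizes |
| Arbitrary | not covered | $2T$ | Gaussian data, two covariances |

Our contributions are as follows.

- *Upper Bounds:* For independent clients with finite moments, the expected error is a polynomial in $1/K$ of degree at most $2T+1$. The resulting bounds depend on neither the dimension nor the number of local steps.
- *Matching Examples:* We construct data whose error curve approximates a prescribed polynomial. All three bounds are attained, with every rise and fall exceeding any given factor. The examples need a large signal and large local data sets.
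- *Reversals of a Given Size:* For deterministic designs with bounded features, signal and noise, the largest number of alternating swings of size $e^{-\ell}$ is $\Theta(\ell\ln(2T/\ell))$, provided $320\ln(2TE)\le\ell\le T$.
- *Limits for Mechanism Design:* Consider identical clients with i.i.d. data, a positive cost, and the utility used in the experiments of [1]. Any set of at most $T-1$ coalition sizes can be exactly the set of sizes with positive welfare.

Section 2 reviews related work, and Section 3 gives the model. Section 4 states the bounds, Section 5 applies them to social welfare, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

Game-theoretic studies of FL commonly start from a one-shot error formula. Donahue and Kleinberg [3] used such formulas to study stable coalitions. Hu *et al.* [4] modeled participation as a game with positive network effects. Li *et al.* [1] established non-monotonicity, and their extended version [5] keeps formula (1) and the four regions. Ju *et al.* [6] computed the multi-round error of FedAvg for isotropic Gaussian features drawn afresh in each round. In their balanced case with one local step, the error is a polynomial in $1/K$ with non-negative coefficients, so it has no reversals.

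It is known that error curves can have many peaks. Loog *et al.* [7] showed that empirical risk minimizers can be non-monotone at arbitrarily large sample sizes. We borrow their device of a rare, distant sample. Chen *et al.* [8] prescribed the ascents and descents of minimum-norm regression as the dimension grows. Multiple peaks near interpolation also arise from anisotropic, heterogeneous or structured designs [9–11].

Those works concern fully trained estimators, and they do not bound the number of peaks by the number of training rounds. To our knowledge, no such tight bound was known, even for centralized gradient descent. Our examples also lie far from interpolation, since each client may hold many more samples than there are parameters.

Our tools are classical. The degree argument follows the symmetrization idea of the polynomial method [12]. We also use the Markov–Lukács theorem [13], Berger's power inequality [14], and the product from Newman's rational approximation of $|x|$ [15].

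## 3 System Model and Problem Formulation

### 3.1 Clients and Training

Client $n$ has a possibly random teacher $\theta_n\in\mathbb R^d$ and a feature matrix $X_n\in\mathbb R^{D_n\times d}$. Its labels are $y_n=X_n\theta_n+\xi_n$, where $\xi_n\sim\mathcal N(0,\gamma^2I)$ is independent of $(X_n,\theta_n)$. Let

$$
S_n=X_n^\top X_n/D_n,\qquad H_n=\mathbb E S_n .
$$

We call $H_n$ the feature covariance. Clients are independent, and all moments are finite. Two clients have the same *type* if they have the same data size and the same law of $(X_n,\theta_n)$. The data are *i.i.d.* if all clients share one deterministic teacher and all feature vectors are drawn independently from one distribution.

FedAvg starts at $w_0=0$. In each of $T\ge1$ rounds, every participant takes $E\ge1$ gradient steps of constant size on $\|X_nw-y_n\|^2/(2D_n)$. The server averages the results uniformly, as in (1). Rescaling features and teachers lets us take the step size to be $1$ without changing any error. With a bar denoting the average over participants,

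$$
w_t=\bar Mw_{t-1}+\bar b,\qquad M_n=(I-S_n)^E, \tag{2}
$$

$$
b_n=(I-M_n)\theta_n+\sum_{i=0}^{E-1}(I-S_n)^i\,\frac{X_n^\top\xi_n}{D_n}.
$$

Write $\|v\|_H^2=v^\top Hv$. The realized and expected generalization errors are

$$
\hat\epsilon=\frac1K\sum_{n=1}^K\|w_T-\theta_n\|_{H_n}^2,\qquad \epsilon=\mathbb E\hat\epsilon. \tag{3}
$$

Formula (1) is the case $T=1$ and $S_n=I$, with i.i.d. teachers whose covariance has trace $\sigma^2$. Throughout, a superscript $T$ is a power and $\top$ is a transpose.

### 3.2 Reversals of Network Effects

Fix $K_0\ge0$ *incumbents* of arbitrary types, and add $k$ *newcomers* of one type. Let $K=K_0+k\ge1$, and let $\epsilon(k)$ be the resulting error. As in [1], the network effect of the next newcomer is $\epsilon(k)-\epsilon(k+1)$.

**Definition 1 (Reversals and Zigzags).** The number of *reversals* is the number of sign changes in the sequence of network effects, ignoring zeros. A *zigzag of length $m$* is a sequence $k_0<\dots<k_m$ whose differences $\epsilon(k_i)-\epsilon(k_{i-1})$ are nonzero and alternate in sign. It has *ratio* $\Lambda$ if consecutive errors differ by a factor of at least $\Lambda$. It has *size* $\Delta$ if they differ by at least $\Delta$.

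A zigzag of length $m$ forces at least $m-1$ reversals.

> **Problem 1 (Number of Reversals).** Given $T$ and $E$, find the largest number of reversals over all dimensions and client types.

## 4 Network Effects over Multiple Rounds

We first bound the number of reversals, then attain the bounds, and finally count the reversals of a given size.

### 4.1 Upper Bounds

**Theorem 1.** *The error $\epsilon(k)$ is a polynomial in $1/K$.*

- *(a) If $K_0=0$, its degree is at most $2T-1$, and there are at most $2T-2$ reversals.*
- *(b) If all $H_n$ are equal, its degree is at most $2T$, and there are at most $2T-1$ reversals.*
- *(c) In general, its degree is at most $2T+1$, and there are at most $2T$ reversals.*

The proof is in Appendix A. For $T=1$, part (b) shows that the one-reversal law of [1] needs neither Gaussian features nor isotropy.

The proof uses only that each local update is affine in the incoming model, with coefficients determined by the client's own data and randomness. It therefore also covers mini-batch SGD and decaying step sizes. If both (2) and (3) weight clients by data size, it applies with $\sum_nD_n$ in place of $K$.

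### 4.2 Matching Examples

Under (1), each newcomer adds the same constant divided by $K^2$ to the noise term. With more rounds, the role of that constant can be played by the square of any polynomial in $1/K$ of degree below $T$.

**Theorem 2 (I.I.D. Data).** *Fix $T,E,N\ge1$, $K_0\ge0$, $\gamma\ge0$, $\zeta>0$, and a real polynomial $s$ of degree at most $T-1$. There is an instance with i.i.d. data and feature covariance $H$, where $\|H-I\|\le\zeta$, in which newcomers hold $D$ samples each, incumbents hold $D^2$ samples each, and*

$$
\Big|\epsilon(k)-\frac{k}{K^2}\,s(1/K)^2\Big|\le\zeta\qquad\text{for all }k\le N\text{ with }K\ge1. \tag{4}
$$

*With probability at least $1-\zeta$, the realized errors $\hat\epsilon(k)$ satisfy the same inequalities.*

The proof is in Appendix C. The features are Gaussian apart from rare outliers. The model is correctly specified and the population problem is well conditioned. The last assertion shows that the reversals occur in typical training runs as well as in expectation.

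**Example 1 (Two Rounds, Identical Clients).** Take $T=2$, $K_0=0$ and $s(z)=3z-1$. The target curve is $(K-3)^2/K^3$. It falls from $4$ at $K=1$ to $0$ at $K=3$, rises to $4/81$ at $K=9$, and then falls again. For $N\ge10$ and small $\zeta$, the network effects are therefore positive, then negative, then positive. Under (1), identical clients with i.i.d. data never have a negative effect.

When feature covariances differ, Gaussian data already produce every non-negative polynomial of the permitted degree.

**Theorem 3 (Gaussian Data).** *Fix $T,E,N,K_0\ge1$, $\gamma\ge0$ and $\zeta>0$. Let $P$ have degree at most $2T+1$ and be non-negative on $[0,1]$. There is an instance with*

$$
|\epsilon(k)-P(k/K)|\le\zeta\qquad\text{for }0\le k\le N.
$$

*All its clients have the same deterministic teacher and the same data size. Features are independent centered Gaussians, with one covariance for incumbents and another for newcomers. Both satisfy $0\prec H\preceq(1+\zeta)I$.*

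The proof is in Appendix D. This is close to a converse of Theorem 1(c). Since $k/K=1-K_0/K$, every error curve is a polynomial in $k/K$ of degree at most $2T+1$. It is non-negative at the points $k/K$, and these become dense in $[0,1]$ as $K_0$ grows.

Together, the three theorems solve Problem 1.

**Corollary 1.** *For all $T,E\ge1$ and $\Lambda>1$, each bound on reversals in Theorem 1 is attained by a zigzag of ratio $\Lambda$. Bounds (a) and (b) are attained with i.i.d. data, and bound (c) with Gaussian data. In (b) and (c), any $K_0\ge1$ can be used.*

The examples for (a) and (c) have equal data sizes, so they also apply to data-size-weighted FedAvg. For $E=1$, case (a) is centralized gradient descent on $KD$ samples.

### 4.3 Reversals of a Given Size

In the examples above, the final error is very small compared with the error of the initial model. We now ask how many reversals remain when the scale of the problem is fixed and each swing must have a given absolute size.

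**Definition 2 (Normalized Instance).** An instance is *normalized* if $K_0\ge1$ and every client has a deterministic design with $S_n\preceq I$, $\mathbb E\|\theta_n\|^2\le1$, and $d\gamma^2\le D_n$.

**Theorem 4.** *Let $320\ln(2TE)\le\ell\le T$. Over all normalized instances, the longest zigzag of size $e^{-\ell}$ has length*

$$
\Theta\big(\ell\ln(2T/\ell)\big),
$$

*where the implied constants are absolute. The lower bound holds with two client types, a common teacher and no label noise, and its zigzag has ratio $e^{\ell/50}$.*

The proof is in Appendix E. We have not optimized the constant $320$, so the theorem concerns large $T$. If $E\le T$ and $c$ is a large constant, the largest number of alternating swings of size $T^{-c}$ is $\Theta(\ln^2T)$. In normalized instances, a number of swings linear in $T$ is possible only at exponentially small size.

## 5 Consequences for Social Welfare

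In the MTS framework [1], clients who do not train the model can buy it. Consider $N$ identical clients with i.i.d. data, participation cost $C>0$, and model utility $U$. Payments cancel, so the best welfare with $K$ participants is

$$
W(K)=NU(\epsilon(K))-KC,\qquad W(0)=0.
$$

Under (1) and the curvature assumption on $U$ made in [1], Proposition 1 of that paper says that an efficient state has $K\in\{0,N\}$. The next result shows that this conclusion does not extend beyond one round.

**Corollary 2.** *Let $U\ge0$ be non-increasing, with $U(\epsilon)\to\infty$ as $\epsilon\to0$ and $U(\epsilon)\to0$ as $\epsilon\to\infty$. The utility $40\epsilon^{-16}$ of [1] is an example. For every $E\ge1$, the following hold among instances with $N$ identical clients and i.i.d. data.*

- *(a) For every $\mathcal A\subseteq\{1,\dots,N\}$ with $|\mathcal A|\le T-1$, some instance has $W(K)>0$ exactly when $K\in\mathcal A$.*
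- *(b) If $T\ge N$, the vectors $(\epsilon(1),\dots,\epsilon(N))$ are dense in $[0,\infty)^N$.*
- *(c) Let $2\le T\le N$. Suppose a deterministic platform measures $\epsilon$ at no more than $T-2$ adaptively chosen sizes, each to a fixed positive tolerance, and selects $K$ from these measurements alone. For some instance and admissible measurements, it obtains non-positive welfare although the optimum is positive. Conversely, exact values at $2T$ distinct sizes determine the whole error curve.*

The proof is in Appendix F. By (a), two rounds suffice to make any prescribed intermediate size the only one with positive welfare. Every mechanism that implements an all-or-none state then loses the entire optimum.

By (b), with 20 clients and 500 rounds, i.i.d. data and a linear model place no restriction on the shape of the error curve. These statements do not contradict [1], whose theorems assume (1). They show that applying those theorems to multi-round training requires further assumptions on the data.

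## 6 Conclusion

For FedAvg on least squares, each additional communication round permits exactly two more reversals of the network effect, whatever the number of local steps. The one-reversal law of [1] is the case of one round and a common feature covariance. For normalized deterministic designs and large $T$, we also determined the order of the number of reversals at sizes ranging from inverse-polynomial to exponentially small.

Two questions remain open. The first is the maximum number of reversals when the data are both i.i.d. and Gaussian. The second is the analogue of Theorem 4 for random designs.

## Appendix

### A. Proof of Theorem 1

By (2) and (3),

$$
w_T=\sum_{t=0}^{T-1}\bar M^t\bar b,\qquad 
\hat\epsilon=w_T^\top\bar Hw_T-2w_T^\top\overline{H\theta}+\overline{\theta^\top H\theta}. \tag{5}
$$

Thus $\hat\epsilon$ is a fixed polynomial of degree at most $2T+1$ in averages of per-client quantities. If all $H_n$ are equal, then $\bar H$ is constant and the degree is at most $2T$. This includes the case $K_0=0$.

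A monomial of degree $r\ge1$ has expectation

$$
\mathbb E\big[\bar Y^{(1)}\cdots\bar Y^{(r)}\big]=K^{-r}\sum_{n_1,\dots,n_r}\mathbb E\big[Y^{(1)}_{n_1}\cdots Y^{(r)}_{n_r}\big].
$$

Group the index tuples by *pattern*. A pattern records which incumbents occupy which positions, and how the remaining positions are partitioned among distinct newcomers. Newcomers are i.i.d. and independent of the incumbents, so each summand depends only on its pattern.

A pattern with $j\le r$ distinct newcomers occurs $k(k-1)\cdots(k-j+1)$ times. This count is a polynomial of degree $j$ in $K=K_0+k$. Hence the expectation is a polynomial of degree at most $r$ in $1/K$. If $K_0=0$, every pattern has $j\ge1$. One factor $k=K$ then cancels, and the degree is at most $r-1$. This proves the three degree bounds.

If there are $R\ge1$ reversals, the mean value theorem gives $R+1$ ordered points at which the derivative of the polynomial alternates in sign. The derivative has at least $R$ zeros, so $R$ is at most the degree minus one. ∎

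### B. Two Lemmas

The first lemma makes FedAvg evaluate a prescribed polynomial. In $\mathbb R^{ET+1}$, with basis $e_0,\dots,e_{ET}$, let

$$
B_\delta=\sum_{i=1}^{ET}\delta^i\,(e_{i-1}e_i^\top+e_ie_{i-1}^\top),\qquad \Pi=e_0e_0^\top ,
$$

where $0<\delta<1/2$. Note that $\|B_\delta\|\le2\delta$. For a polynomial $r(a)=\sum_{j=0}^Tr_ja^j$, define

$$
\theta_\delta[r]=\sum_{j=0}^Tr_j\,\delta^{-m_j(m_j+1)/2}\,e_{m_j},\qquad m_j=E(T-j).
$$

**Lemma 1.** *For reals $u_1,\dots,u_K$, let $M=\frac1K\sum_n(B_\delta+u_n\Pi)^E$ and $a=\frac1K\sum_nu_n^E$. Then*

$$
M^T\theta_\delta[r]=r(a)\,e_0+\delta R,
$$

*where the entries of $R$ are polynomials in $\delta,u_1,\dots,u_K$.*

*Proof.* The matrix $M^T$ is the average, over all $n_1,\dots,n_T$, of

$$
(B_\delta+u_{n_T}\Pi)^E\cdots(B_\delta+u_{n_1}\Pi)^E.
$$

Apply this product to $e_m$ with $m=m_j$, and expand it as a sum over walks of $ET$ steps starting at $m$. A step either crosses the edge $\{i-1,i\}$ with weight $\delta^i$, or loops at $0$. A loop in round $t$ has weight $u_{n_t}$.

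For $i\le m$, the walk begins step $i$ at a vertex numbered at least $m-i+1\ge1$. That step therefore contributes at least $m-i+1$ to the exponent of $\delta$. The total exponent is at least $m(m+1)/2$.

Equality holds only for the walk that descends straight to $0$ and then loops. Its loops fill exactly the last $j$ rounds. Its coefficient is $\prod_{t>T-j}u_{n_t}^E$, whose average is $a^j$. Multiplying by $r_j\delta^{-m(m+1)/2}$ and summing over $j$ gives the claim. ∎

**Lemma 2.** *Fix $d$, $K$, $\gamma$ and a common deterministic teacher $\theta$. Consider a sequence of instances in which every $D_n\to\infty$, and $S_n$ converges in distribution to $S_n^*$ with every moment bounded. Then $\hat\epsilon$ converges in distribution to $\|\bar M^T\theta\|_{\bar H}^2$, where $\bar M$ and $\bar H$ are computed from independent $S_n^*$. The expectations also converge.*

*Proof.* Given $X_n$, the vector $\nu_n=X_n^\top\xi_n/D_n$ has law $\mathcal N(0,\gamma^2S_n/D_n)$. It therefore tends to zero with bounded moments. Also, $H_n\to\mathbb ES_n^*$.

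The error is a fixed polynomial in the $S_n$, $H_n$ and $\nu_n$. When all $\nu_n=0$, equation (2) gives $w_T-\theta=-\bar M^T\theta$. The continuous mapping theorem and uniform integrability finish the proof. ∎

### C. Proof of Theorem 2

**Construction.** Let $\rho=1/2$. The parameters $p>0$, $\delta$, $J$ and $D$ will be chosen in that order. Define a polynomial $r$ of degree at most $T$ by

$$
r\big((-\rho)^Ez\big)=p^{-1/2}\,z\,s(z).
$$

The feature space is a direct sum of $J$ blocks $\mathbb R^{ET+1}$. The teacher equals $J^{-1/2}\theta_\delta[r]$ in every block. A feature vector is drawn as follows.

- For each block $i$, with probability $p/D$, it is an *outlier*. It equals $\pm\sqrt{\rho D}\,e_0$ in block $i$, with a uniform sign, and is zero elsewhere.
- With the remaining probability $1-Jp/D$, it is a centered Gaussian with covariance $\bigoplus_{i=1}^J(I-B_\delta)$.

**The limit $D\to\infty$.** A newcomer's outlier counts converge to independent Poisson variables with mean $p$. Each outlier adds $\rho\Pi$ to one block of $S_n$. An incumbent has $(1+o(1))pD$ outliers per block in probability, each adding $\rho\Pi/D$. Applying the law of large numbers to the Gaussian samples gives

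$$
S_n\Rightarrow\bigoplus_{i=1}^J\,(I-B_\delta+\rho Z_{n,i}\Pi).
$$

Here $Z_{n,i}=p$ for incumbents, and the $Z_{n,i}$ are i.i.d. Poisson$(p)$ for newcomers.

All moments stay bounded. Indeed, $\|S_n\|$ is at most an average of squared Gaussian norms plus a constant times a binomial count divided by its mean, and that mean is at least $Jp$. Each block of $H$ tends to $H^*=I-B_\delta+\rho p\Pi$.

By Lemma 2, $\hat\epsilon(k)\Rightarrow\frac1J\sum_i\chi_i(k)$ and $\epsilon(k)\to\mathbb E\chi_1(k)$. The variables $\chi_i(k)$ are i.i.d. over $i$. Each equals $\|M^T\theta_\delta[r]\|_{H^*}^2$, with $M$ as in Lemma 1 and $u_n=-\rho Z_{n,i}$. Their law does not depend on $J$.

**The limit $\delta\to0$.** Poisson variables have finite moments, so Lemma 1 gives

$$
\lim_{\delta\to0}\mathbb E\chi_1(k)=\frac{1+\rho p}{p}\,\mathbb E\big[z^2s(z)^2\big],\qquad z=\frac1K\sum_nZ_{n,1}^E. \tag{6}
$$

**The limit $p\to0$.** Split the expectation according to the newcomers' total count, which is Poisson$(kp)$.

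- If the count is $0$, then $z=K_0p^E/K$. This contributes $O(p^2)$.
- The count is $1$ with probability $kp\,e^{-kp}$, and then $z=(1+K_0p^E)/K$.
- Counts of at least $2$ contribute $O(p^2)$, because $z^2s(z)^2$ is bounded by a polynomial in the count.

Hence (6) tends to $f(k)=k\,s(1/K)^2/K^2$.

**Choice of parameters.** Choose $p$ and then $\delta$ so that $\|H^*-I\|<\zeta/2$ and $|\mathbb E\chi_1(k)-f(k)|<\zeta/2$ for all $k\le N$. By the law of large numbers, choose $J$ so that each average $\frac1J\sum_i\chi_i(k)$ is at distance less than $\zeta$ from $f(k)$ with probability greater than $1-\zeta/(N+1)$. For large $D$, the convergence above and a union bound give all the assertions. ∎

### D. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Write $\alpha=k/K$. After adding an arbitrarily small positive multiple of $\alpha^{2T+1}$, we may assume that $P$ has degree exactly $2T+1$. The Markov–Lukács theorem [13] states that such a polynomial, being non-negative on $[0,1]$, has the form

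$$
P(\alpha)=(1-\alpha)s_1(\alpha)^2+\alpha s_2(\alpha)^2
$$

for real polynomials $s_1,s_2$ of degree at most $T$.

Take $0<\rho<1$ and $2\delta<\min\{1-\rho,\zeta\}$. Use two blocks, specified as follows.

| Block | Incumbent covariance | Newcomer covariance | Teacher |
|---|---|---|---|
| 1 | $I-B_\delta$ | $I-B_\delta-\rho\Pi$ | $\theta_\delta[a\mapsto s_1(a/\rho^E)]$ |
| 2 | $I-B_\delta-\rho\Pi$ | $I-B_\delta$ | $\theta_\delta[a\mapsto s_2(1-a/\rho^E)]$ |

Both covariances satisfy the stated bounds. As the common data size grows, $S_n\to H_n$ with bounded moments, so Lemma 2 applies.

In Lemma 1, we have $a=\alpha\rho^E$ in block 1 and $a=(1-\alpha)\rho^E$ in block 2. Letting $D\to\infty$ and then $\delta\to0$ gives

$$
\epsilon(k)\to(1-\rho\alpha)\,s_1(\alpha)^2+\big(1-\rho(1-\alpha)\big)\,s_2(\alpha)^2 .
$$

This tends to $P(\alpha)$ as $\rho\to1$. Only finitely many $k$ are involved, so we can choose $\rho$, then $\delta$, then $D$ to meet the tolerance. ∎

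**Corollary 1.** For (a) and (b), use Theorem 2 with

$$
s(z)=\prod_{j=1}^{T-1}\Big(z-\frac1{K_0+2j}\Big).
$$

The target $f(k)=k\,s(1/K)^2/K^2$ is positive at odd $k$, vanishes at $k=2,4,\dots,2T-2$, and tends to zero as $k\to\infty$. Choose $N\ge2T$ with $f(N)<f(2T-1)/\Lambda$.

For small $\zeta$, the sequence $1,2,\dots,2T-1,N$ is a zigzag of length $2T-1$ and ratio $\Lambda$. This proves (a). If $K_0\ge1$, then $f(0)=0$, and prepending $0$ gives length $2T$. This proves (b).

For (c), use Theorem 3 with

$$
P(\alpha)=(1-\alpha)\prod_{j=1}^T\Big(\alpha-\frac{2j-1}{K_0+2j-1}\Big)^2.
$$

The target is positive at even $k$, vanishes at $k=1,3,\dots,2T-1$, and tends to zero. For large $N$ and small $\zeta$, the sequence $0,1,\dots,2T,N$ is a zigzag of length $2T+1$ and ratio $\Lambda$. ∎

### E. Proof of Theorem 4

Let $h=\ell/(2T)\le1/2$ and $\alpha=k/K$. The participants' average of a deterministic quantity is $(1-\alpha)$ times its incumbent average plus $\alpha$ times its newcomer value. We use this expression for complex $\alpha$ as well.

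#### Upper bound

**Step 1: The error polynomial is bounded on a disc.** Suppose $|2\alpha-1|\le1$, so that $|\alpha|\le1$ and $|1-\alpha|\le1$.

In a normalized instance, $M_n$ is deterministic and $0\preceq M_n\preceq I$. For a complex unit vector $v$, we therefore have $v^*\bar M(\alpha)v=(1-\alpha)\mu+\alpha\mu'$ with $\mu,\mu'\in[0,1]$. This number lies in the convex hull of $0,1,\alpha,1-\alpha$, so its modulus is at most $1$.

Thus the numerical radius $\omega(\bar M)=\max_{\|v\|=1}|v^*\bar Mv|$ is at most $1$. Berger's inequality [14] states that $\omega(A^t)\le\omega(A)^t$ for every square matrix $A$. Since $\|A\|\le2\omega(A)$, the matrix $G=\sum_{t<T}\bar M^t$ satisfies $\|G\|\le2T$. Also, $\|\bar H\|\le2$.

Let $g_n=H_n\theta_n$. Then $\mathbb E\|g_n\|^2\le1$, and (2) gives $\mathbb E\|b_n\|^2\le1+E^2d\gamma^2/D_n\le2E^2$. For $y\in\{b,g\}$, independence and $1/K=(1-\alpha)/K_0$ give

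$$
\mathbb E[\bar b\,\bar y^\top]=\overline{\mathbb Eb}\;\overline{\mathbb Ey}^{\top}+\frac{1-\alpha}{K_0}\,\overline{\operatorname{Cov}(b,y)}.
$$

The right side is a matrix polynomial in $\alpha$ with trace norm $O(E^2)$ on the disc. By (5),

$$
\epsilon=\operatorname{tr}\big(G\bar HG\,\mathbb E[\bar b\bar b^\top]\big)-2\operatorname{tr}\big(G\,\mathbb E[\bar b\bar g^\top]\big)+\overline{\mathbb E\,\theta^\top H\theta}.
$$

Hence $\epsilon(k)=Q(2\alpha-1)$, where $Q$ has degree at most $2T+1$ and $|Q(x)|=O(T^2E^2)$ for $|x|\le1$.

Bernstein's inequality bounds $|Q'|$ on the unit disc by $\deg Q$ times the maximum of $|Q|$ there, which is $O(T^3E^2)$. The maximum principle applied to $x^{2T}Q'(1/x)$ then gives

$$
|Q'(x)|=O\big(T^3E^2(1+h)^{2T}\big)=O(e^{2\ell})\qquad\text{for }|x|\le1+h. \tag{7}
$$

**Step 2: Counting.** Consider a zigzag of length $m$ and size $e^{-\ell}$. The mean value theorem gives $m$ ordered points of $[-1,1]$ at which $Q'$ alternates in sign and has modulus at least $e^{-\ell}/2$.

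Cut $[-1,1]$ at $0$ and at the points where $1+h-|x|=h(3/2)^j$, for $j\ge1$. This produces $O(\ln(1/h))$ intervals. Each interval $\mathcal J$ satisfies $2|\mathcal J|\le1+h-\max_{x\in\mathcal J}|x|$.

Suppose $\mathcal J$ contains $m'\ge1$ of the points, and let $x_0$ be one of them. Then $Q'$ has at least $m'-1$ zeros within distance $|\mathcal J|$ of $x_0$. Bound (7) holds on the disc of radius $2|\mathcal J|$ around $x_0$. Jensen's formula on that disc yields

$$
(m'-1)\ln2\le\ln\frac{O(e^{2\ell})}{e^{-\ell}/2}=O(\ell).
$$

Summing over the intervals gives $m=O(\ell\ln(1/h))$.

#### Lower bound

The instance has one slowly converging coordinate, weakly coupled to many faster ones. As the fast coordinates converge, they add an oscillating rational function of $\alpha$ to the slow one.

Set

$$
L=\ell/320,\qquad q=\lfloor L\ln(1/h)\rfloor,\qquad \kappa=e^{-20L}.
$$

The hypothesis gives $2TE\le e^L$ and $T>200$, so $L>5$. Consequently, $\frac12L\ln(1/h)\le q\le L/h\le T$. Also, $hT/4=40L$.

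**Step 1: An oscillating function.** For $1\le j\le q$, let $a_j=e^{-j/L}\in[h,1)$ and $a_j'=e^{-(j+1/2)/L}$. These $2q$ points interlace. Following Newman [15], define

$$
f(\alpha)=\prod_{j=1}^q\frac{\alpha-a_j}{\alpha+a_j}=1+\sum_{j=1}^q\frac{c_j}{\alpha+a_j}.
$$

The function $\phi(t)=\ln\coth(t/2)$ is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/4$. The midpoint inequality for convex functions gives

$$
\sum_{i\ge1}\phi(i/L)\le\sum_{i\ge1}\phi\big((i-\tfrac12)/L\big)\le\pi^2L/4<5L/2.
$$

Direct calculation shows that

$$
|c_j|=2a_j\exp\sum_{i\ne j}\phi\big(|i-j|/L\big),\qquad 
|f(a_j')|=\exp\Big(-\sum_i\phi\big(|i-j-\tfrac12|/L\big)\Big).
$$

Each distance occurs at most twice in these sums. Therefore

$$
|c_j|\le2a_je^{5L},\qquad f(a_j)=0,\qquad |f(a_j')|\ge e^{-5L}. \tag{8}
$$

**Step 2: The instance.** Work in dimension $d=q+1$. For $\alpha\in[0,1]$, let $\mu_j=1-(\alpha+a_j)/4$. Then $1/2\le\mu_j\le1-h/4$, so $\mu_j^T\le\kappa^2$. Define

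$$
A=\operatorname{diag}(1,\mu_1,\dots,\mu_q),\qquad V=\sum_{j=1}^q(e_0e_j^\top+e_je_0^\top),
$$

$$
M(\alpha)=\Big(1-\frac1{2T}\Big)(A+\kappa V).
$$

Since $\kappa\|V\|=\kappa\sqrt q\le1/(4T)$, we have $0\preceq M(\alpha)\preceq(1-\frac1{4T})I$.

Give incumbents $S_n=I-M(0)^{1/E}$ and newcomers $S_n=I-M(1)^{1/E}$. These are realized by $D_n=d$ and $X_n=\sqrt d\,S_n^{1/2}$. Because $M(\alpha)$ is affine in $\alpha$, we have $\bar M=M(\alpha)$. Moreover, $\frac1{4TE}I\preceq\bar H\preceq I$.

Let $v=\kappa e_0+\frac14\sum_jc_je_j$. By (8), $\|v\|\le e^{6L}$. Take $\gamma=0$ and the common teacher $\theta=e^{-6L}v$. The instance is normalized, and its error is

$$
P(\alpha)=\|M(\alpha)^T\theta\|_{\bar H}^2.
$$

This function does not depend on $K_0$.

**Step 3: Expansion in the coupling.** Expand $(A+\kappa V)^Tv$ by the number of factors $\kappa V$.

- The term with no such factor is $\kappa e_0$, up to an error of norm at most $\kappa^2e^{6L}$.
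- The terms with one factor, applied to $\kappa e_0$, have total norm at most $\kappa^2T\sqrt q\le\kappa^2e^{2L}$.
- The terms with one factor, applied to the rest of $v$, sum to $\kappa e_0\sum_jc_j(1-\mu_j^T)/(\alpha+a_j)$. Dropping the $\mu_j^T$ changes this by at most $2\kappa^3e^{6L}$.
- Since $\|A\|\le1$ and $T\kappa\sqrt q\le1$, all remaining terms have total norm at most $(T\kappa\sqrt q)^2\|v\|\le\kappa^2e^{9L}$.

Adding these estimates gives

$$
\big\|(A+\kappa V)^Tv-\kappa f(\alpha)e_0\big\|\le\kappa e^{-10L}.
$$

Combining this with (8) and $\frac12\le(1-\frac1{2T})^T\le1$, we obtain

$$
P(a_j)\le e^{-72L},\qquad P(a_j')\ge\frac1{4TE}\cdot\frac1{16}\,e^{-62L}\ge e^{-64L}.
$$

For large $K_0$, the values $k/(K_0+k)$ approximate all $2q$ interlacing points as closely as we wish. By continuity, they give a zigzag of length $2q-1=\Omega(\ell\ln(1/h))$. Its size is at least $e^{-65L}\ge e^{-\ell}$, and its ratio is at least $e^{7L}\ge e^{\ell/50}$. ∎

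### F. Proof of Corollary 2

We apply Theorem 2 with $K_0=0$, where the target is $f(K)=s(1/K)^2/K$.

**(a)** Let $s(z)=c\prod_{K\in\mathcal A}(z-1/K)$. Choose $c$ so large that $f(K)>1$ and $NU(f(K)-1)<C$ for all $K\in\{1,\dots,N\}\setminus\mathcal A$. Choose $\zeta\le1$ with $U(\zeta)>C$. Then $W(K)<0$ at these sizes, while $W(K)\ge NU(\zeta)-NC>0$ on $\mathcal A$.

**(b)** Given non-negative targets $\epsilon_1,\dots,\epsilon_N$, interpolate $s(1/K)=\sqrt{K\epsilon_K}$ by a polynomial of degree at most $N-1\le T-1$.

**(c)** Let $\tau$ be the measurement tolerance, and choose $c>\tau$ with $NU(c-\tau)<C$. Answer every measurement with $c$. The measured sizes, together with the selected size if it is positive, form a set $\mathcal B$ of at most $T-1<N$ elements.

Choose $K^*\in\{1,\dots,N\}\setminus\mathcal B$. Interpolate $s(1/K)=\sqrt{cK}$ on $\mathcal B$ and $s(1/K^*)=0$. These are at most $T$ conditions, so degree $T-1$ suffices.

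Apply Theorem 2 with $\zeta\le\tau$ and $U(\zeta)>C$. All the answers are admissible, the selected size has non-positive welfare, and $W(K^*)>0$. The converse holds because, by Theorem 1(a), the error is a polynomial in $1/K$ of degree at most $2T-1$. ∎
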